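# Bayesian Agency with Few Types or Few Outcomes: Time versus Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal must choose a single contract for an agent who has $n$ hidden actions, $m$ possible outcomes, and one of $\ell$ hidden types. Linear contracts are quick to optimize and lose a factor of at most $N=n\ell$. Exhaustive search loses nothing and runs in polynomial time when $\ell$ or $m$ is fixed, but its exponent grows with that parameter. We study how much time is needed between these two extremes.

First, for every $\rho$ between $4\log_2N+14$ and $N$, we give a randomized $\rho$-approximation that runs in time $(72N/\rho)^{\min\{\ell,m\}}$ times a fixed polynomial in the input size. Then, we prove lower bounds under the Strong Exponential Time Hypothesis (SETH), taken in its randomized form. Let $\rho=N^\gamma$ for a fixed $\gamma\in(0,1)$, and consider instances of at most $N^3$ bits. With a fixed number of types, the best exponent of $N$ is $(1-\gamma)\ell\pm O(1)$. With a fixed number of outcomes, it lies between $(1-\gamma)m/2-O(1)$ and $(1-\gamma)m+O(1)$. The upper bound becomes tight as $\gamma$ approaches $1$ and $m$ grows, even with two actions. Our reduction also shows that, with two actions and unrestricted $\ell$ and $m$, an $\ell^{1-\epsilon}$-approximation is NP-hard for every $\epsilon>0$.

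## 1 Introduction

In a hidden-action *principal-agent* problem, a principal pays an agent according to the outcome of a costly action that she cannot observe. In the *Bayesian* version she is also unsure whom she is facing, because costs and outcome distributions depend on a type drawn from a known prior. A platform that posts one payment rule for a population of workers is a typical example.

Castiglioni, Marchesi and Gatti (2021) compare *linear* contracts, which pay a fixed share of the reward, with *tractable* ones, which can be computed in polynomial time. They prove that a multiplicative loss $\ell^{1-\epsilon}$ is NP-hard to achieve. They also prove that a linear contract earns $OPT/\rho-2^{-\Omega(\rho)}$, and that improving the additive term to $2^{-\omega(\rho)}$ is NP-hard. Finally, they identify two tractable cases: enumeration finds an optimal contract in polynomial time if the number of types $\ell$ or the number of outcomes $m$ is fixed.

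These results treat all polynomials alike. With twenty types and a thousand actions, enumerating the $n^\ell$ action profiles is out of reach, and NP-hardness does not tell us whether something much faster exists. We ask how far the two enumeration algorithms can be improved, and how much time the principal can save by accepting a loss $\rho$.

### 1.1 Original Contributions

Let $N=n\ell$, which bounds the loss of linear contracts. The running time turns out to be governed by $N/\rho$, the factor by which the principal wants to improve on this guarantee.

In Section 3, we give a randomized algorithm with loss $\rho$ that examines $O(N/\rho)^{\min\{\ell,m\}}$ guesses, provided that $4\log_2N+14\le\rho\le N$. It rests on a structural fact. Any large amount of welfare that a simple family of linear programs fails to extract must be spread over a long sequence of actions, and a small random sample hits that sequence near its top.

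Section 4 contains the lower bounds. The table gives the exponent of $N$ in the time needed for loss $N^\gamma$, where $\gamma\in(0,1)$ is fixed and instances have at most $N^3$ bits. Each lower bound applies whenever it exceeds $3$. ETH denotes the Exponential Time Hypothesis.

| Fixed parameters | Upper bound (Theorem 1) | Lower bound |
|---|---|---|
| $\ell$ | $(1-\gamma)\ell+O(1)$ | $(1-\gamma)(\ell-1)$ under SETH (Theorem 2) |
| $m$ | $(1-\gamma)m+O(1)$ | $(1-\gamma)\lfloor (m-3)/2\rfloor$ under SETH (Theorem 3) |
| $m$, and $n=2$ | $(1-\gamma)m+O(1)$ | $\Omega((1-\gamma)m)$ under ETH (Theorem 4) |
| $m\ge m_0(\epsilon)$, and $n=2$ | $(1-\gamma)m+O(1)$ | $(1-\epsilon)(1-\gamma)m$ under SETH, if $\gamma\ge\gamma_0(\epsilon)$ (Theorem 4) |

Thus, under SETH, the whole trade-off for few types is determined up to an additive constant in the exponent. Letting $\gamma\to0$ shows that the enumeration of $n^\ell$ profiles is essentially optimal, even among algorithms allowed a loss $N^{o(1)}$. The bound for types also survives an additive loss $2^{-C\rho}$, for a constant $C$ depending on $\ell$ and $\gamma$.

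All the lower bounds come from one reduction, which does not use the PCP theorem. The reduction also shows that a loss $\ell^{1-\epsilon}$ is NP-hard with only two actions. For multiplicative guarantees, this gives a negative answer to the question of Castiglioni et al. (2021) on whether a small action set allows a reasonable approximation.

### 1.2 Related Works

The closest works are Castiglioni et al. (2021), described above, and Guruganesh, Schneider and Wang (2021). The latter independently give exact algorithms with running times polynomial in $n^\ell$ and in $(n^2\ell)^m$, and prove APX-hardness with five actions. They also note that the $n$-approximation of Dütting, Roughgarden and Talgam-Cohen (2019) gives linear contracts a loss $O(n\ell)$.

Later work changes the class of mechanisms or the type space. Castiglioni, Marchesi and Gatti (2023) show that *menus* of deterministic contracts are hard to approximate within any constant, even with four outcomes. Castiglioni, Chen, Li, Xu and Zuo (2025) transfer the $\ell^{1-\epsilon}$ hardness to single-parameter types, for which Bernasconi, Castiglioni and Celli (2025) give an additive approximation scheme. Dütting, Feldman and Talgam-Cohen (2024) survey the area. We know of no published lower bound on the exponent for a single contract with fixed $\ell$ or $m$. Trade-offs between approximation and subexponential time are known for item pricing (Chalermsook, Laekhanukit and Nanongkai, 2013).

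We borrow several ideas:

- Lemma 1 extends the geometric search over linear contracts of Castiglioni et al. (2021). Moving a general contract toward the reward vector is a device of Dütting, Roughgarden and Talgam-Cohen (2021).
- Our sampling argument for few outcomes is that of Clarkson (1995) and Gärtner and Welzl (2001).
- The chains of actions in our reduction adapt the equal-revenue instances of Dütting et al. (2019).
- Splitting a formula into blocks follows Williams (2005) and Pătraşcu and Williams (2010).
- Encodings by boxes and staircases, similar to those in Sections 4.3 and 4.4, appear in geometric lower bounds (Chan, 2010; Giannopoulos, Knauer, Wahlström and Werner, 2012).

## 2 Preliminaries

### 2.1 The Bayesian Principal-Agent Problem

An instance has a set $\Theta$ of $\ell$ types, a set $A$ of $n$ actions, and a set $\Omega$ of $m$ outcomes. Type $\theta$ has probability $\mu_\theta>0$. If she takes action $a$, she bears a cost $c_{\theta,a}\in[0,1]$ and the outcome is drawn from $F_{\theta,a}$. The principal's rewards are $r\in[0,1]^\Omega$. As usual, some action has zero cost for all types. All data are rational and written in binary. We set $N=n\ell$, write $[j]=\{1,\dots,j\}$, and take logarithms in base $2$.

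### 2.2 Contracts

A contract is a vector of payments $p\in\mathbb R_+^\Omega$. An action is *incentive compatible* (IC) for $\theta$ if it maximizes $F_{\theta,a}\cdot p-c_{\theta,a}$. Each type plays an IC action, with ties resolved in the principal's favor.

It is convenient to describe a contract by what the principal keeps, $y=r-p$. Contracts then form the convex set $Y=\{y: y\le r\}$, and the linear contracts are the points $\beta r$ with $\beta\in[0,1]$. Define

$$w_{\theta,a}=\mu_\theta(F_{\theta,a}\cdot r-c_{\theta,a}),\qquad \pi_{\theta,a}(y)=\mu_\theta\, F_{\theta,a}\cdot y,\qquad U_\theta(y)=\max_{a\in A}\{w_{\theta,a}-\pi_{\theta,a}(y)\}.$$

These are the welfare, the principal's utility and the agent's utility, each weighted by the prior. Every $U_\theta$ is convex and nonnegative on $Y$, and $U_\theta(r)=0$. Let $U=\sum_\theta U_\theta$, and let $W=U(0)$ be the maximum welfare.

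The principal's expected utility is $f(y)=\sum_\theta\pi_{\theta,a_\theta}(y)$, where $a_\theta$ is the action that $\theta$ plays. Its maximum $OPT\ge0$ is attained, since it is the best value among finitely many linear programs, one per action profile. An optimal contract $y^*$ satisfies $OPT+U(y^*)\le W$.

### 2.3 Approximation Guarantees and Running Times

A contract is a *$\rho$-approximation* if its utility is at least $OPT/\rho$. It is a *$(\rho,\delta)$-bi-approximation* if its utility is at least $OPT/\rho-\delta$. Algorithms may be randomized, with success probability $2/3$.

To measure time in terms of $N$ alone, we call an instance *short* if its encoding has at most $N^3$ bits. Our lower bounds on exponents hold even for algorithms that only handle short instances with a uniform prior. Constants such as $\gamma$ are taken to be rational.

We use two hypotheses on formulas with $\nu$ variables (Impagliazzo and Paturi, 2001).

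- **ETH.** For some $c_0>0$, no algorithm solves 3-SAT in time $O(2^{c_0\nu})$.
- **SETH.** For every $\delta>0$ there is $\kappa$ such that no algorithm solves $\kappa$-SAT in time $O(2^{(1-\delta)\nu})$.

Both are understood to cover randomized algorithms. Our reductions are deterministic, so the deterministic hypotheses give the same bounds for deterministic algorithms. We assume that clauses are nonempty and distinct, so there are $O(\nu^\kappa)$ of them.

## 3 Between Linear and Optimal Contracts

**Theorem 1.** *Let $k=\min\{\ell,m\}$ and $4\log N+14\le\rho\le N$. A randomized algorithm finds a $\rho$-approximation in time $(72N/\rho)^k$ times a polynomial in the input size, whose degree is an absolute constant.*

For fixed $k$ and $\gamma\in(0,1)$, this gives an $N^\gamma$-approximation on short instances in time $N^{(1-\gamma)k+O(1)}$.

### 3.1 Two Families of Candidate Contracts

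The first family consists of the repeated halvings of a given contract.

**Lemma 1.** *For $y\in Y$ and $\beta\in[0,1]$,*

$$U(\beta y)-U(y)\ge(1-\beta)f(y)\qquad\text{and}\qquad f(y/2)\ge U(y/2)-U(y).$$

*Consequently, $\sum_{i\in[I]}f(2^{-i}y)\ge U(2^{-I}y)-U(y)$ for every positive integer $I$.*

*Proof.* If every type keeps the action she plays at $y$, we get $U(\beta y)\ge U(y)+(1-\beta)f(y)$ for every real $\beta$. This is the first inequality. The second is the same statement at the point $y/2$ with $\beta=2$. The last claim follows by telescoping. ∎

For $y=r$, the lemma says that one of $I$ linear contracts earns $(W-2^{-I})/I$, which is the bi-approximation of Castiglioni et al. (2021). Our algorithm looks for a better starting point than $r$.

The second family consists of small perturbations of linear contracts. Let

$$\lambda=\frac1{2N+1},\qquad \eta=\frac{\lambda}{1-\lambda}=\frac1{2N}.$$

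Call $z$ *admissible* if $z=\lambda y+sr$ for some $y\in Y$ with $U(y)\le W$ and some $s\in[0,1-\lambda]$. Admissible points belong to $Y$. Define

$$M=\max\{\pi_{\theta,a}(z):\ \theta\in\Theta,\ z\text{ is admissible, and } a\text{ is IC for }\theta\text{ at }z\}.$$

The value $M$ and a maximizer $z^0$ can be computed with one linear program per pair $(\theta,a)$.

**Lemma 2.** *Let $z=\lambda y+sr$ be as above, and let $a$ be IC for $\theta$ at $z$. Then*

$$\pi_{\theta,a}(z)\ge\lambda\pi_{\theta,a}(y)\ge-\eta\, U_\theta(y).\tag{1}$$

*Moreover, $\eta W\le M/2\le f(z^0)$.*

*Proof.* The first inequality in (1) holds because $r\ge0$. Since $U_\theta(z)\ge0$, we have $w_{\theta,a}\ge\pi_{\theta,a}(z)\ge\lambda\pi_{\theta,a}(y)$. Therefore $U_\theta(y)\ge w_{\theta,a}-\pi_{\theta,a}(y)\ge-(1-\lambda)\pi_{\theta,a}(y)$, which is the second inequality.

Every linear contract $\beta r$ is admissible, with $y=\beta r$ and $s=(1-\lambda)\beta$. As $\beta$ goes from $0$ to $1$, the function $U_\theta(\beta r)$ falls from $U_\theta(0)$ to $0$ along at most $n$ linear pieces. On a piece with action $a$ and right endpoint $\beta$, it falls by at most $\beta\pi_{\theta,a}(r)=\pi_{\theta,a}(\beta r)\le M$. Thus $W\le NM$, that is, $\eta W\le M/2$.

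At $z^0$ one type contributes at least $M$, by tie-breaking. By (1), the others together contribute at least $-\eta W\ge -M/2$. ∎

### 3.2 Ladders of Actions

Call a pair $(\theta,a)$ *cheap at $y$* if $\lambda\pi_{\theta,a}(y)\le M$. This is a linear constraint on $y$.

Fix an optimal contract $y^*$ and a type $\theta$. Consider the convex piecewise linear function

$$\psi_\theta(s)=U_\theta(\lambda y^*+sr),\qquad s\in[0,1-\lambda].$$

Let $0=s_0<\dots<s_{\Lambda}=1-\lambda$ delimit its maximal linear pieces. Let $a_i$ be an action that is IC throughout $[s_{i-1},s_i]$. These actions are distinct. We call the sequence $(\theta,a_1),\dots,(\theta,a_\Lambda)$ the *ladder* of $\theta$.

For $y\in Y$, let $v_\theta(y)$ be the length of the longest prefix of this ladder that contains no pair cheap at $y$. Let $v(y)=\sum_\theta v_\theta(y)$.

**Lemma 3.** *Every pair on a ladder is cheap at $y^*$. Moreover, let $I=\lceil\log(2\ell/\lambda)\rceil$. Every $y\in Y$ with $U(y)\le U(y^*)$ satisfies*

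$$\sum_{i\in[I]}f(2^{-i}y)\ge OPT-\tfrac32M\,(v(y)+1).$$

*Proof.* Fix $\theta$. The points $z(s)=\lambda y^*+sr$ are admissible, so $\lambda\pi_{\theta,a_i}(y^*)\le\pi_{\theta,a_i}(z(s_i))\le M$. This proves the first claim.

By Lemma 2, the drop along each piece is small:

$$\psi_\theta(s_{i-1})-\psi_\theta(s_i)\le s_i\pi_{\theta,a_i}(r)=\pi_{\theta,a_i}(z(s_i))-\lambda\pi_{\theta,a_i}(y^*)\le M+\eta W\le\tfrac32M.$$

Writing $j=v_\theta(y)$, we obtain $\psi_\theta(s_j)\ge U_\theta(\lambda y^*)-\frac32Mj$. We claim that

$$U_\theta(2^{-I}y)\ge\psi_\theta(s_j)-\eta\,U_\theta(y^*)-\frac M{2\ell}.\tag{2}$$

If $j=\Lambda$, convexity and $U_\theta(r)=0$ give $\psi_\theta(s_j)\le\lambda U_\theta(y^*)$. The right side of (2) is then nonpositive, so (2) holds.

If $j<\Lambda$, let $a=a_{j+1}$. This pair is cheap at $y$, so $\pi_{\theta,a}(2^{-I}y)\le2^{-I}M/\lambda\le M/(2\ell)$. By (1),

$$w_{\theta,a}=\psi_\theta(s_j)+\pi_{\theta,a}(z(s_j))\ge\psi_\theta(s_j)-\eta\, U_\theta(y^*).$$

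Since $U_\theta(2^{-I}y)\ge w_{\theta,a}-\pi_{\theta,a}(2^{-I}y)$, inequality (2) follows.

Summing (2) over types and using $\eta W\le M/2$ gives $U(2^{-I}y)\ge U(\lambda y^*)-\frac32Mv(y)-M$. Now Lemma 1 and $U(y)\le U(y^*)$ give

$$\sum_{i\in[I]}f(2^{-i}y)\ \ge\ U(\lambda y^*)-U(y^*)-\tfrac32Mv(y)-M\ \ge\ (1-\lambda)OPT-\tfrac32Mv(y)-M.$$

Finally, $\lambda\,OPT\le\eta W\le M/2$. ∎

### 3.3 The Algorithm

Order the contracts by $U(y)$, breaking ties lexicographically by the payments $r-y$. For $B\subseteq\Theta\times A$, let $y_B$ be the least contract at which all pairs of $B$ are cheap. It exists, because $y=0$ is feasible and both $U$ and the payments are bounded below. Linear programming finds it in polynomial time.

The algorithm proceeds as follows.

1. Compute $M$ and $z^0$.
2. Form $S\subseteq\Theta\times A$ by including each pair independently with probability $q=\min\{1,24k/\rho\}$.
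3. Compute $y_B$ for every $B\subseteq S$ with $|B|\le k$.
4. Return the best of $z^0$ and the contracts $2^{-i}y_B$ with $i\in[I]$.

*Proof of Theorem 1.* Let $\mathcal L$ be the set of all pairs on ladders, and let $X=S\cap\mathcal L$. By Lemma 3, $U(y_B)\le U(y^*)$ for every $B\subseteq X$. We show that one can choose $B\subseteq X$ with $|B|\le k$ so that

$$\mathbb E[v(y_B)]\le k(1-q)/q.\tag{3}$$

**Few types.** Suppose $k=\ell$. Let $B$ contain the first sampled pair of each ladder, when there is one. Then $v_\theta(y_B)$ is at most the length of the unsampled prefix of the ladder of $\theta$. This length has expectation at most $\sum_{j\ge1}(1-q)^j=(1-q)/q$, and (3) follows.

**Few outcomes.** Suppose $k=m$. The contracts that strictly precede $y_X$ form a convex subset of $\mathbb R^m$. This set is disjoint from the intersection of the halfspaces defined by $X$, and that intersection is nonempty. By Helly's theorem, at most $m$ of the halfspaces already exclude it. Hence $y_B=y_X$ for some $B\subseteq X$ with $|B|\le m$.

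For $j\in\mathcal L$, let $E_j$ be the event that $j$ is not cheap at $y_{X\setminus\{j\}}$. This event is independent of whether $j\in X$. If $j\in X$ and $E_j$ occurs, then $j\in B$, since otherwise $y_{X\setminus\{j\}}=y_X$. Therefore $q\sum_j\Pr[E_j]\le m$. A pair $j\in\mathcal L$ fails to be cheap at $y_X$ exactly when $j\notin X$ and $E_j$ occurs. The expected number of such pairs is $(1-q)\sum_j\Pr[E_j]\le m(1-q)/q$, which proves (3).

**Approximation.** The right side of (3) is at most $\rho/24$, so $v(y_B)\le\rho/6$ with probability at least $3/4$. Let $ALG$ be the utility of the returned contract. We have $M\le2\,ALG$ by Lemma 2, and $I\le2\log N+4$. On the event above, Lemma 3 gives

$$OPT\le(I+3+3v(y_B))\,ALG\le\rho\,ALG.$$

**Running time.** The expected number of sets in Step 3 is

$$\sum_{j\le k}\binom Njq^j\le\Big(\frac{24N}\rho\Big)^k\sum_{j\le k}\frac{k^j}{j!}\le\Big(\frac{72N}\rho\Big)^k.$$

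We abort if their number exceeds twelve times this bound. The total failure probability is at most $1/4+1/12=1/3$. ∎

## 4 The Limits of the Tractable Cases

Section 4.1 reduces an auxiliary optimization problem to contract design, turning an additive gap into a multiplicative one. The remaining subsections encode satisfiability in this problem in three ways.

### 4.1 From Additive to Multiplicative Gaps

**Definition 1 (DEPTH).** An instance consists of positive integers $D$ and $H$, nonempty finite sets $G_1,\dots,G_K\subseteq\mathbb Z_{\ge0}^D$, and a finite set $\mathcal B\subseteq\mathbb Z_{\ge0}^D\setminus\{0\}$. A point $x\in\mathbb R_+^D$ is *feasible* if $b\cdot x\ge1$ for all $b\in\mathcal B$. Let $\operatorname{dep}(\xi)=\min\{H,\max\{0,\log(1/\xi)\}\}$, with $\operatorname{dep}(0)=H$. The value of the instance is

$$\operatorname{val}=\max_{x\text{ feasible}}\ \sum_{i\in[K]}\ \max_{g\in G_i}\operatorname{dep}(g\cdot x).$$

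The vectors $b$ are integral, so truncating coordinates at $1$ preserves feasibility. Hence the maximum is attained in $[0,1]^D$. Let $Q\ge1$ bound the sum of the entries of every vector in the instance.

**Lemma 4.** *Given a DEPTH instance and an integer $\Gamma\in[0,KH]$, one can construct a Bayesian principal-agent instance with a uniform prior and $m=D+3$ outcomes, in either of two forms:*

- *(a) with $\ell=K+1$ and $n=1+\max\{H\max_i|G_i|,\ |\mathcal B|+D+2\}$;*
- *(b) if every $G_i$ is a singleton, with $n=2$ and $\ell=KH+|\mathcal B|+D+2$.*

*Its costs and outcome probabilities are dyadic numbers of $O(H+\log(KQ))$ bits. For an explicit $u\ge(2^HKQ)^{-O(1)}/\ell$, the following hold.*

1. *$OPT\ge u(\operatorname{val}-\Gamma)/2$.*
2. *If $\operatorname{val}\le\Gamma$, then $OPT\le6uK$.*

*Proof.*

**Construction.** There is a success outcome $\omega_\star$ with reward $1$. The other outcomes are $\bar\omega,\omega_0,\omega_1,\dots,\omega_D$, all with reward $0$. Given a contract $p$, let

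$$\bar p=p_{\bar\omega},\qquad t=1-(p_{\omega_\star}-\bar p),\qquad z_j=t-(p_{\omega_j}-\bar p)\quad(0\le j\le D).$$

Write $z=(z_1,\dots,z_D)$ and $\zeta_g=z_0+g\cdot z$.

We specify an action by its *welfare* $w$ and by a linear form $\tau t+\sum_{j=0}^D\phi_jz_j$, called its *price*. The action reaches $\omega_j$ with probability $\phi_j$, reaches $\omega_\star$ with probability $R=\tau+\sum_j\phi_j$, and otherwise reaches $\bar\omega$. Its cost is $R-w$. By direct substitution, the principal receives the price minus $\bar p$, and the agent receives $w$ minus the price plus $\bar p$. Each type therefore maximizes welfare minus price.

Let $\sigma_1$ be the largest power of two that is at most $1/(4Q)$. Let $\sigma_0$ be the largest power of two that is at most $\sigma_12^{-H}/((Q+1)KH)$. Set $u=\sigma_0/\ell$.

Every type has a *null action* with welfare and price zero, and copies of it fill unused action slots. There are also $|\mathcal B|+D+2$ *guard actions*. They have welfare zero and prices

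$$\sigma_1z_j\quad(0\le j\le D),\qquad \sigma_1(b\cdot z-t)\quad(b\in\mathcal B),\qquad -\sigma_0\Gamma(t-z_0).$$

In form (a), one guard type has all the guard actions. For each $i\in[K]$, a worker type has an action $(g,h)$ for every $g\in G_i$ and $h\in[H]$. This action has welfare $\sigma_0h$ and price

$$\sigma_0\sum_{j\in[h]}\big(t+2^{j-1}\zeta_g\big).$$

We identify $(g,0)$ with the null action.

In form (b), each guard action belongs to a separate guard type. For each $G_i=\{g\}$ and each $h\in[H]$, a worker type $(i,h)$ has one non-null action. It has welfare $\sigma_0$ and price $\sigma_0(t+2^{h-1}\zeta_g)$.

All these actions are valid. We have $R\ge w\ge0$ in each case, using $b\ne0$. The probability of avoiding $\bar\omega$ is at most $\max\{3\sigma_02^H(Q+1),\,2\sigma_1Q,\,\sigma_0\Gamma\}\le1$.

**Overview.** The first two kinds of guard actions force $z/t$ to be almost feasible. The workers of index $i$ then yield about $\sigma_0t$ for each unit of depth, but only if $z_0$ is tiny. In that case the last guard action costs the principal about $\sigma_0t\Gamma$. She keeps only the depth in excess of $\Gamma$, up to an error $O(\sigma_0K)$.

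**Completeness.** Let $x\in[0,1]^D$ attain $\operatorname{val}$. Pay $1/2$ on $\omega_\star$ and $\omega_0$, pay $(1-x_j)/2$ on $\omega_j$ for $j\in[D]$, and pay nothing on $\bar\omega$. Then $t=1/2$, $z_0=0$ and $z=x/2$. Only the last guard price can be negative, so the prices chosen by the guards sum to $-\sigma_0\Gamma/2$.

Fix $i$, let $g\in G_i$ minimize $g\cdot x$, and let $d=\operatorname{dep}(g\cdot x)$. For $1\le h\le\lceil d\rceil$,

$$t+2^{h-1}\zeta_g=\tfrac12\big(1+2^{h-1}g\cdot x\big)<1.$$

In form (b), all the corresponding types $(i,h)$ take their non-null action. In form (a), an action $(g',h)$ with $h<\lceil d\rceil$ is no better for the agent than $(g,h)$, which is strictly worse than $(g,h+1)$. So the chosen action has $h\ge d$. Since all $\zeta_{g'}$ are nonnegative, the prices of index $i$ sum to at least $\sigma_0d/2$ in both forms. Summing over $i$ and dividing by $\ell$ proves the first claim.

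**Soundness.** Consider any contract with nonnegative utility. This utility equals the sum of the chosen prices divided by $\ell$, minus $\bar p$.

Because of the null action, a chosen price never exceeds the welfare of its action. The workers' prices thus sum to at most $\sigma_0KH$. The guards' chosen prices have a sum that is at most zero and at most the price of any single guard action. It follows that $\bar p\le\sigma_0KH$ and that every guard price is at least $-\sigma_0KH$. With $\delta=\sigma_0KH/\sigma_1\le2^{-H}/(Q+1)$, we obtain

$$\bar p\le1,\qquad t\le2,\qquad z_j\ge-\delta\quad(0\le j\le D),\qquad b\cdot z\ge t-\delta\quad(b\in\mathcal B).\tag{4}$$

In form (a), let $(g_i,h_i)$ be the action of worker $i$. In form (b), let $G_i=\{g_i\}$, and let $h_i$ be the largest $h$ for which $(i,h)$ takes her non-null action, or $0$ if there is none. If $h_i\ge1$, incentive compatibility gives

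$$t+2^{h_i-1}\zeta_{g_i}\le1.\tag{5}$$

Hence, for $j\in[h_i]$,

$$t+2^{j-1}\zeta_{g_i}=(1-2^{j-h_i})\,t+2^{j-h_i}\big(t+2^{h_i-1}\zeta_{g_i}\big)\le\max\{t,0\}+2^{j-h_i}.$$

The prices of index $i$ therefore sum to at most $\sigma_0(h_i\max\{t,0\}+2)$. If $t\le0$ or all $h_i$ are zero, the utility is at most $2uK$. Assume from now on that $t>0$ and $h^*=\max_ih_i\ge1$.

By (4), the point $x$ with $x_j=(z_j+\delta)/t$ is feasible. For $h_i\ge1$, inequality (5) gives

$$(z_0+\delta)+t\,g_i\cdot x\ \le\ \zeta_{g_i}+(Q+1)\delta\ \le\ 3\cdot2^{-h_i}.$$

Both terms on the left are nonnegative. It follows that

$$z_0\le3\cdot2^{-h^*}\qquad\text{and}\qquad h_i\le\operatorname{dep}(g_i\cdot x)+\log(3/t).$$

The second bound uses $h_i\le H$ and $\log(3/t)>0$, and it also holds when $h_i=0$.

Suppose now that $\operatorname{val}\le\Gamma$, and let $\Gamma'=\min\{\Gamma,Kh^*\}$. Then $\sum_ih_i\le\Gamma'+K\log(3/t)$. The guards' prices sum to at most $\min\{0,-\sigma_0\Gamma(t-z_0)\}\le-\sigma_0\Gamma'(t-z_0)$. The utility divided by $u$ is therefore at most

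$$2K+t\big(\Gamma'+K\log(3/t)\big)-\Gamma'(t-z_0)\ \le\ 2K+Kt\log(3/t)+3Kh^*2^{-h^*}\ \le\ 6K.$$

The last step uses $t\log(3/t)\le2$ and $h^*2^{-h^*}\le1/2$. ∎

**Observation 1.** *If $T\ge32K\rho$, any $(\rho,u)$-bi-approximation for this instance lets us distinguish $\operatorname{val}\ge\Gamma+T$ from $\operatorname{val}\le\Gamma$.*

*Proof.* In the first case the given contract $y$ has utility at least $15uK$. By (4), a contract with nonnegative utility has all payments at most $4$, so we report the second case if some payment is larger. Otherwise consider $\Delta=U(y/2)-U(y)$. Lemma 1 gives $f(y)/2\le\Delta\le OPT$. Thus $\Delta\ge7.5uK$ in the first case and $\Delta\le6uK$ in the second. Since $U$ is $1$-Lipschitz in the maximum norm, it suffices to evaluate $\Delta$ after rounding the payments to accuracy $u/3$. ∎

In all our applications with fixed $\ell$ or $m$, numbers have $O(N)$ bits and $m=O(\log N)$. The instance is then short for large $N$, and both its construction and the test above take time $O(N^3)$, apart from reading the contract. This is why the theorems below concern exponents $e\ge3$.

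### 4.2 Constant Number of Types

**Theorem 2.** *Assume SETH. Fix $\ell$, $\gamma\in(0,1)$ and $e$ with $3\le e<(1-\gamma)(\ell-1)$. No algorithm finds an $N^\gamma$-approximation in time $O(N^e)$ on short instances with $\ell$ types, even when $m=O(\log N)$. For a constant $C=C(\ell,\gamma)$, the same holds for $(\rho,2^{-C\rho})$-bi-approximations with $\rho=N^\gamma$.*

*Proof.*

**Construction.** Take a $\kappa$-SAT formula and let $K=\ell-1$. After adding dummy variables, split its $\nu$ variables into $K$ equal blocks. Each block has $s=2^{\nu/K}$ assignments.

Use one coordinate per literal, so $D=2\nu$. For each assignment of block $i$, put in $G_i$ the indicator vector of the literals that it makes true. For each clause, put in $\mathcal B$ the indicator vector of the negations of its literals. Let $\Gamma=(K-1)H+\lceil\log K\rceil$, with $H$ chosen below.

**Completeness.** Given a satisfying assignment, set $x$ to $0$ on true literals and to $1$ on false ones. Each clause has a literal whose negation is false, so $x$ is feasible. Each $G_i$ contains a vector orthogonal to $x$, so $\operatorname{val}=KH$.

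**Soundness.** Suppose the formula is unsatisfiable and $x$ is feasible. Any choice of $g_i\in G_i$ for all $i$ defines an assignment, which falsifies some clause. The vector $b$ of this clause satisfies $b\le\sum_ig_i$. Hence $g_i\cdot x\ge1/K$ for some $i$, and $\operatorname{val}\le\Gamma$.

**Parameters.** Let $H=\lceil C_0s^{\gamma/(1-\gamma)}\rceil$ and apply form (a) of Lemma 4. For large $\nu$, we have $n=1+Hs$, and the gap is $T=H-\lceil\log K\rceil\ge H/2$. If $C_0^{1-\gamma}\ge128\ell^2$, then

$$T\ge32K(2\ell Hs)^\gamma\ge32K\rho.$$

Moreover, $N=\Theta(s^{1/(1-\gamma)})$ and $\rho=\Theta(H)$. Thus $u\ge2^{-C\rho}$ for a suitable $C(\ell,\gamma)$.

By Observation 1, an algorithm as in the statement decides $\kappa$-SAT in time

$$2^{\nu e/((1-\gamma)(\ell-1))}\operatorname{poly}(\nu).$$

The coefficient of $\nu$ is less than $1$ and does not depend on $\kappa$, which contradicts SETH. ∎

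An exact algorithm is an $N^\gamma$-approximation for every $\gamma>0$. So, under SETH and for fixed $\ell\ge5$, an optimal contract cannot be found in time $O(n^{\ell-1-\epsilon})$ for any $\epsilon>0$.

### 4.3 Constant Number of Outcomes

With few outcomes we cannot afford one coordinate per literal. Instead, we store the assignment of a whole block in the orders of magnitude of two coordinates.

**Theorem 3.** *Assume SETH. Fix $m$, $\gamma\in(0,1)$ and $e$ with $3\le e<(1-\gamma)\lfloor(m-3)/2\rfloor$. No algorithm finds an $N^\gamma$-approximation in time $O(N^e)$ on short instances with $m$ outcomes.*

*Proof.*

**Construction.** Take a $\kappa$-SAT formula with $K$ clauses. Split its variables into $J=\lfloor(m-3)/2\rfloor$ equal blocks, and number the $s=2^{\nu/J}$ assignments of each block from $0$ to $s-1$. Block $j$ has two coordinates $x_j$ and $x_j'$. Here and in Section 4.4, any spare outcome is made unreachable and its payment is ignored.

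Define vectors $g_{j,v}$ and $b_{j,v}$ by

$$g_{j,v}\cdot x=2^{Hv}x_j+2^{H(s-1-v)}x_j'\qquad(0\le v\le s-1),$$

$$b_{j,v}\cdot x=2^{Hv}x_j+2^{H(s-v)}x_j'\qquad(1\le v\le s-1).$$

Let $\mathcal B$ consist of all the $b_{j,v}$. Let $G_i$ contain $g_{j,v}$ whenever assignment $v$ of block $j$ makes some literal of clause $i$ true. Then $s/2\le|G_i|\le Js$. Set $\Gamma=(K-1)H+1$.

**Completeness.** Let $(v_j)_{j\in[J]}$ be a satisfying assignment. Set $x_j=2^{-H(v_j+1)}$ and $x_j'=2^{-H(s-v_j)}$. The first term of $b_{j,v}\cdot x$ is at least $1$ if $v>v_j$, and the second is at least $1$ otherwise. So $x$ is feasible. Also $g_{j,v_j}\cdot x=2^{1-H}$, and every $G_i$ contains one of these vectors. Hence $\operatorname{val}\ge K(H-1)$.

**Soundness.** Let $x$ be feasible. For $v<v'$ we have $g_{j,v}+g_{j,v'}\ge b_{j,v'}$. Each block $j$ therefore has at most one assignment $v$ with $g_{j,v}\cdot x<1/2$. Choose that assignment if it exists, and an arbitrary one otherwise.

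If the formula is unsatisfiable, the resulting assignment falsifies some clause $i$. Every $g\in G_i$ then has $g\cdot x\ge1/2$, and so $\operatorname{dep}(g\cdot x)\le1$. Hence $\operatorname{val}\le\Gamma$.

**Parameters.** Let $H=\lceil(\nu K^2s^\gamma)^{1/(1-\gamma)}\rceil$ and apply form (a) of Lemma 4. For large $\nu$, we have $KHs/2\le N\le4KJHs$ and $\log Q=O(Hs)$. The gap is

$$T=H-K-1\ge H/2\ge32KN^\gamma.$$

Since $N\le s^{1/(1-\gamma)}\operatorname{poly}(\nu)$, an algorithm as in the statement decides $\kappa$-SAT in time $2^{\nu e/((1-\gamma)J)}\operatorname{poly}(\nu)$ for every $\kappa$. This contradicts SETH. ∎

### 4.4 Two Actions

The factor $1/2$ in Theorem 3 comes from using two coordinates to store one number. The next reduction uses $L$ coordinates to store $L-1$ numbers. It also moves the clauses into the constraints, so that two actions suffice.

**Theorem 4.** *Consider instances with two actions and a uniform prior, so that $N=2\ell$.*

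1. *For every $\gamma\in(0,1)$, finding an $N^\gamma$-approximation is NP-hard when $m$ is part of the input.*
2. *Under ETH, there is $c>0$ with the following property. For fixed $m$, $\gamma\in(0,1)$ and $3\le e<c(1-\gamma)m$, no algorithm finds an $N^\gamma$-approximation in time $O(N^e)$ on short instances with $m$ outcomes.*
3. *Under SETH, for every $\epsilon\in(0,1)$ there are $\gamma_0<1$ and $m_0$ such that the same conclusion holds whenever $\gamma\in[\gamma_0,1)$, $m\ge m_0$ and $3\le e<(1-\epsilon)(1-\gamma)m$.*

*Proof.*

**Construction.** Split the variables of a $\kappa$-SAT formula into $J$ equal blocks, and give each block $L\ge2$ coordinates. Let $D=K=JL$, and let $G_i$ contain only the $i$-th unit vector.

Let $s$ be the least positive integer such that at least $2^{\nu/J}$ vectors in $\mathbb Z_{\ge0}^L$ have sum $s$. Fix a map from these vectors onto the assignments of a block, for instance by listing both in lexicographic order. Call $v\in\mathbb Z_{\ge0}^D$ *forbidden* in either of two cases:

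- It is supported on one block and has sum $s+1$.
- For some clause, it is supported on the blocks containing the variables of that clause, has sum $s$ on each of them, and encodes assignments that falsify the clause.

Let $Z\ge2D\lceil\log D\rceil$ be an integer, and let $H=Zs$. For each forbidden $v$, impose the constraint

$$\sum_{j:\,v_j\ge1}2^{Z(v_j-1)}x_j\ge1.\tag{6}$$

Then $Q\le D2^H$ and $|\mathcal B|=O\big(\nu^\kappa(s+2)^{\kappa(L-1)}\big)$. Set $\Gamma=Z(Js-1)+D\lceil\log D\rceil$.

**Completeness.** Let $v^*$ encode a satisfying assignment. No forbidden $v$ satisfies $v\le v^*$ coordinatewise. For the first kind, this follows by comparing sums. For the second kind, $v\le v^*$ would force equality on the relevant blocks, so $v^*$ would falsify a clause.

Set $x_j=2^{-Zv_j^*}$. Every forbidden $v$ has a coordinate with $v_j\ge v_j^*+1$, so (6) holds. Hence $\operatorname{val}\ge ZJs\ge\Gamma+Z/2$.

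**Soundness.** Suppose the formula is unsatisfiable and $x$ is feasible. Every $x_j$ is positive, because $s+1$ times a unit vector is forbidden. Let $\hat v_j$ be the least nonnegative integer with $x_j\ge2^{-Z\hat v_j}/D$. Then $\operatorname{dep}(x_j)\le Z\hat v_j+\log D$.

For each forbidden $v$, some term of (6) is at least $1/D$, and for that coordinate $\hat v_j\le v_j-1$. So no forbidden $v$ satisfies $v\le\hat v$. Every block of $\hat v$ therefore has sum at most $s$. The sums cannot all equal $s$, since $\hat v$ would then encode a satisfying assignment. Thus $\sum_j\hat v_j\le Js-1$ and $\operatorname{val}\le\Gamma$.

**Parameters.** Form (b) of Lemma 4 gives $\ell=DZs+|\mathcal B|+D+2$. Observation 1 applies as soon as

$$Z\ge64DN^\gamma.\tag{7}$$

For part 1, take $\kappa=3$, $J=\nu$ and $L=2$, so $s=1$. Let $Z=\nu^C$ for an integer $C\ge3$ with $C>1+\gamma(C+1)$. Then $N=O(\nu^{C+1})$, the reduction takes polynomial time, and (7) holds for large $\nu$.

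For parts 2 and 3, fix $L$ and let $J=\lfloor(m-3)/L\rfloor$. Then $s=\Theta(2^{\nu/(J(L-1))})$. Choose $\beta$ with $0<\beta<1-\gamma$ and $\beta\kappa L\le1$, and let $Z=\lceil s^{1/\beta-1}\rceil$. We have $|\mathcal B|=o(s^{1/\beta})$, so $N=\Theta(s^{1/\beta})$ and $Z=\Theta(N^{1-\beta})$. Thus (7) holds for large $\nu$. An $O(N^e)$-time approximation algorithm would decide $\kappa$-SAT in time

$$2^{\nu e/(\beta J(L-1))}\operatorname{poly}(\nu).\tag{8}$$

For part 2, let $c_0\le1$ be the constant in ETH and set $c=c_0/24$. Take $\kappa=3$, $L=2$ and $\beta=(1-\gamma)/6$. The assumption on $e$ forces $m\ge8$, so $J\ge m/4$. The coefficient of $\nu$ in (8) is then less than $c_0$, a contradiction.

For part 3, choose $\kappa$ such that $\kappa$-SAT has no $O(2^{(1-\epsilon/4)\nu})$-time algorithm. Set

$$L=\lceil4/\epsilon\rceil,\qquad\gamma_0=1-\frac1{\kappa L},\qquad m_0=\frac{4(L+2)}\epsilon,\qquad\beta=\Big(1-\frac\epsilon4\Big)(1-\gamma).$$

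We have $JL\ge m-L-2\ge(1-\epsilon/4)m$, and hence $\beta J(L-1)\ge(1-\epsilon/4)^3(1-\gamma)m$. Since $1-\epsilon\le(1-\epsilon/4)^4$, the coefficient of $\nu$ in (8) is less than $1-\epsilon/4$, a contradiction. ∎

## 5 Discussion

Linear contracts and exhaustive search are the two ends of one trade-off. Under SETH, with $\ell$ types, improving the guarantee of linear contracts by a factor $N^\beta$, for $\beta\in(0,1)$, takes time $N^{\beta\ell\pm O(1)}$ on short instances.

Our hard instances have exponentially small utilities. This is unavoidable for polynomial losses, because the bi-approximation of Castiglioni et al. (2021) gives linear contracts a loss $O(\log(2/OPT))$.

Two gaps remain. With few outcomes, our exponents differ by about a factor of two for general $\gamma$, and we close this gap only as $\gamma\to1$. Also, Theorem 1 uses randomization, and we do not know whether a deterministic algorithm attains the same exponent in the number of types.
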